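# FedRest: Tight Query Complexity of Regular Similarity-Weighted Aggregation in Strongly Convex Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning servers often weight each client by how its update compares with the others. Cosine feedback, clipping and robust aggregation all work this way. Such a rule specifies the model to be learned only implicitly, as a *rest point* at which the aggregate vanishes. This paper determines the cost of finding one. We consider $N$ smooth, strongly convex clients and rules that depend on the inner products of their gradients, subject to definability, continuity and regularity assumptions. To each rule we attach an integer $r$, the dimension of the set of weights that it needs at rest. For fixed $N$, model dimension at least $2N$, and sufficiently large condition number and gradient bound, the randomized query complexity of finding an $\varepsilon$-rest point is
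$$\Theta(\log\tfrac1\varepsilon)\ \text{ if } r=0,\qquad \Theta(\log^2\tfrac1\varepsilon)\ \text{ if } r=1,\qquad \Theta(\varepsilon^{1-r})\ \text{ if } r\ge2 .$$
For $N\ge3$, clipping and the geometric median have $r=N-1$. So does a smoothed, buffered form of cosine feedback, for almost all base weights. Every rule in our class that tolerates $f$ arbitrary clients has $r\ge f$. For $1\le f<N/2$ we construct one with $r=f$ whose resilience coefficient is within a factor of three of optimal.

## 1 Introduction

Federated learning (FL) trains one model on data that stays with many clients [2]. In semi-asynchronous FL (SAFL), the server aggregates as soon as a buffer of updates is full [3], so fast clients are overrepresented. A common response is to choose the weights by inspecting the updates. WKAFL [4] uses cosine similarity. FedQS, due to Li et al. [1], raises the weights of clients that disagree with the last global step, and its ablation attributes a substantial gain in accuracy to this feedback. Clipping [5] and robust aggregation [6] reweight clients by norms and distances.

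The aim of [1] is a method that improves the final model by similarity feedback and still converges exponentially fast, under both gradient and model aggregation. Three challenges arise in deciding whether this is possible. 1) **Implicit Objective:** adaptive weights need not minimize any function, so the target is only the solution of an equation. 2) **Error Floors:** the bounds in [1, 5, 7] contain a non-vanishing heterogeneity or variance term. They do not say whether the target is ever reached. 3) **Algorithm-Specific Evidence:** when one training loop oscillates, momentum, memory or the other aggregation strategy might still repair it.

We address these challenges by computing the query complexity of the target itself. Our key insight is that strong convexity places essentially no constraint on how the distances between client gradients vary along the Pareto set. A similarity rule therefore poses an arbitrary Brouwer fixed-point problem in the weights that it can move. The number of such directions is the rule's *adaptivity dimension* $r$.

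Our results concern a fixed number of smooth, strongly convex clients and rules satisfying the assumptions of Section 4.1. The lower bounds require model dimension at least $2N$, and a condition number and gradient bound above rule-dependent thresholds.

- **Classification.** The integer $r$ determines the complexity up to constant factors. A deterministic divide-and-conquer method, FedRest, is optimal among all randomized algorithms (Theorems 1 and 2).
- **Exponential convergence.** It is possible exactly when the feedback is inactive at the minimizer of some fixed weighted average of the losses. Bounded staleness and the choice of aggregation strategy do not change the classification (Corollaries 3 and 4).
- **The price of robustness.** Among rules that tolerate $f<N/2$ arbitrary clients, the best complexity is $\Theta(\log^2\frac1\varepsilon)$ for $f=1$ and $\Theta(\varepsilon^{1-f})$ for $f\ge2$. This price is paid even when all clients are honest (Theorems 5 and 7).

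## 2 Background & Motivation

**Limitations of Existing Analyses.** The closest work is by Boudou et al. [8]. They show that non-affine aggregation does not preserve the monotonicity of convex gradients, which obstructs last-iterate guarantees. Charles and Rush [9] show that local steps can produce non-conservative dynamics. Koloskova et al. [5] bound the bias of the fixed points of clipped SGD. These results concern the geometry of the dynamics and the location of fixed points. We ask what any algorithm must pay to find one.

The query complexity of general Brouwer maps was studied by Hirsch, Papadimitriou and Vavasis [10], Chen and Deng [11], and Chen and Teng [12]. We use the lower bound of [12] and adapt the idea of cutting boxes from [11]. Our $\log^2$ bound forces nested binary searches, as does the bound of Etessami et al. [13] for Tarski fixed points. Our realization lemma is in the spirit of the Sonnenschein–Mantel–Debreu theorem [14].

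**Federated Learning Basics.** An *instance* consists of losses $F_1,\dots,F_N:\mathbb R^d\to\mathbb R$, with $N\ge2$. It belongs to $\mathcal F_d(\mu,L,R)$ if each $F_i$ is $\mu$-strongly convex and $L$-smooth, with $\|\nabla F_i(0)\|\le R$. All instances below belong to some such class. A *query* returns the value and gradient of one $F_i$ at one point.

Let $\Delta\subset\mathbb R^N$ be the probability simplex, $H$ its affine hull, and $T=\{\xi:\mathbf 1^\top\xi=0\}$. For $\lambda\in\Delta$, let $w(\lambda)$ minimize $F_\lambda=\sum_i\lambda_iF_i$.

A *profile* is a matrix $G=[g_1,\dots,g_N]$, and $G(w)$ has columns $\nabla F_i(w)$. A profile is *full* if its columns are affinely independent. An instance is *full* if every $G(w(\lambda))$ is full. We use Frobenius norms and pad profiles with zero rows when comparing them.

**Similarity Rules.** A *rule* assigns to every profile a weight vector $p(G)\in\Delta$ that depends only on $G^\top G$. Its aggregate is $A(G)=Gp(G)$. A *rest point* satisfies $A(G(w))=0$. We call $w$ an *$\varepsilon$-rest point* if some profile $G'$, its *witness*, satisfies
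$$\|G'-G(w)\|\le\varepsilon,\qquad \|A(G')\|\le\varepsilon .$$
Every point with $\|A(G(w))\|\le\varepsilon$ qualifies. If $A$ is Lipschitz on bounded sets, the two notions agree up to a constant factor in $\varepsilon$. With $\lambda=p(G')$, an $\varepsilon$-rest point satisfies
$$\|\nabla F_\lambda(w)\|\le2\varepsilon. \tag{1}$$

**Aggregation Strategies.** Suppose the server holds one upload from each client, computed at a global model $w_i^t$ that is at most $\tau$ rounds old. Gradient aggregation and model aggregation are, respectively,
$$w^{t+1}=w^t-\eta\sum_ip_i\nabla F_i(w_i^t),\qquad w^{t+1}=\sum_ip_i\big(w_i^t-\eta\nabla F_i(w_i^t)\big). \tag{2}$$
When the weights come from a rule, the constant solutions of both recursions are its rest points.

**Key Observations.** A rest point with weights $\lambda$ equals $w(\lambda)$, so the search can take place in $\Delta$. Call a set *definable* if it is first-order definable in the real exponential field.

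**Definition (Adaptivity Dimension).** A definable set $\Lambda\subseteq\Delta$ is *sufficient* if every full instance has a rest point whose weights lie in $\Lambda$. The adaptivity dimension $r$ is the least dimension of a sufficient set.

Closure preserves dimension, so we may take $\Lambda$ compact.

The rest equation has a convenient form in $\Delta$. Let $\mathcal P$ be the cone of positive definite operators on $T$, of dimension $D=N(N-1)/2$. For $(\lambda,Q)\in H\times\mathcal P$, put
$$E(\lambda)=I-\lambda\mathbf 1^\top,\qquad \bar G(\lambda,Q)=Q^{1/2}E(\lambda),\qquad \Phi(\lambda,Q)=p(\bar G(\lambda,Q))-\lambda .$$
The matrix $E(\lambda)$ projects onto $T$ along $\lambda$. If $G$ is full and $G\lambda=0$, then $G=GE(\lambda)$. Hence $G$ has the same Gram matrix as $\bar G(\lambda,Q)$, where $Q$ represents the form $\xi\mapsto\|G\xi\|^2$ on $T$. This form records the pairwise distances between the gradients.

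A *section* is a continuous map $Q:\Delta\to\mathcal P$. A *zero* of a section is a solution of $\Phi(\lambda,Q(\lambda))=0$. Each full instance defines a section through $G(w(\lambda))$, and its rest points are the points $w(\lambda)$ at the zeros. Lemma 8 shows that every smooth section arises in this way.

## 3 Design of FedRest

### 3.1 System overview

FedRest takes a compact sufficient set $\Lambda$ of dimension $r$ and a resolution $h=2^{-J}$. It uses the first $N-1$ coordinates to regard $\Delta$ as a subset of $[0,1]^{N-1}$. It has three modules. Mod① trains with fixed weights, Mod② interpolates the resulting gradients, and Mod③ discards parts of the weight space. Only Mod① makes queries.

### 3.2 Fixed-weight training (Mod①)

A closed dyadic cube $C$ of side at least $h$ is *live* if it meets $\Lambda$. Fix a point $\lambda_C\in C\cap\Lambda$ for each live cube. To *solve* $C$ is to compute $w_C$ with
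$$\|w_C-w(\lambda_C)\|\le\operatorname{side}(C)$$
and record $G(w_C)$. The module first solves the parent of $C$, then runs gradient descent on $F_{\lambda_C}$ from the parent's solution. The root starts from $0$. No cube is solved twice.

### 3.3 Surrogate construction (Mod②)

A vertex $k$ of the $h$-grid is *live* if it belongs to a live cube of side $h$. Fix one such cube $C(k)$. To *reveal* $k$ is to solve $C(k)$ and record the restriction $B_k=G(w_{C(k)})|_T$.

A *labelling* assigns a linear map $T\to\mathbb R^d$ to every vertex. It must assign $B_k$ to each revealed vertex and zero to each vertex that is not live. Multilinear interpolation of a labelling gives maps $B(\lambda)$ and the surrogate section
$$Q(\lambda)=B(\lambda)^\top B(\lambda)+h^2I .$$

### 3.4 Weight-space division (Mod③)

A grid box is *forced* if the surrogate of every labelling has a zero that lies in both $\Lambda$ and the box. The module starts from the unit cube and repeats the following steps.

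1. Consider the grid cuts through the middle third of a longest side of the current box. Choose one that meets the fewest live cubes, counting all sizes.
2. Reveal the live vertices on this cut.
3. Keep a half that is forced.

When a single cube of side $h$ remains, FedRest reveals its vertices and returns $w_{C(k)}$ for any one of them.

## 4 Complexity analysis

We state the guarantees here. Appendix A lists the cited tools, and Appendix C contains the proofs.

### 4.1 Assumptions

Let $Z=\{(\lambda,Q)\in H\times\mathcal P:\Phi(\lambda,Q)=0\}$.

- **(A1) Definability.** The map $G^\top G\mapsto p(G)$ is definable.
- **(A2) Continuity.** The rule is continuous on full profiles.
- **(A3) Regularity.** At every $(\lambda,Q)\in Z$ outside a definable set of dimension less than $D$, the rule is $C^\infty$ near $\bar G(\lambda,Q)$ in $\mathbb R^{2N\times N}$, and the derivative of $\Phi$ maps onto $T$.

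*Remark.* Regularity follows from (A1) for every *distance-based* rule, meaning one with $p(G+g\mathbf 1^\top)=p(G)$ for all $g$ (Lemma 12).

### 4.2 Complexity guarantees

Define
$$\mathsf C_0(\varepsilon)=\log\tfrac1\varepsilon,\qquad \mathsf C_1(\varepsilon)=\log^2\tfrac1\varepsilon,\qquad \mathsf C_r(\varepsilon)=\varepsilon^{1-r}\quad(r\ge2).$$
Asymptotic notation refers to $\varepsilon\to0$. Constants may depend on the rule and on $N,\mu,L,R$, but not on $d$.

**Theorem 1 (Upper Bound).** *Under (A1) and (A2), FedRest with a suitable $h=\Theta(\varepsilon)$ finds an $\varepsilon$-rest point of every instance in $\mathcal F_d(\mu,L,R)$ using $O(\mathsf C_r(\varepsilon))$ queries.*

**Theorem 2 (Lower Bound).** *Under (A1)–(A3), there are $\kappa_0,R_0$, depending on the rule, with the following property. Let $L/\mu\ge\kappa_0$, $R\ge R_0$ and $d\ge2N$. Every randomized algorithm that finds an $\varepsilon$-rest point with probability at least $2/3$ on each instance in $\mathcal F_d(\mu,L,R)$ needs $\Omega(\mathsf C_r(\varepsilon))$ queries in the worst case.*

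**Corollary 3 (Exponential Convergence).** *In the setting of Theorem 2, $O(\log\frac1\varepsilon)$ queries suffice if and only if there is one $\lambda\in\Delta$ such that $p(G)=\lambda$ for every full profile with $G\lambda=0$. In that case, the minimizer of $F_\lambda$ is a rest point of every full instance.*

**Corollary 4 (Both Aggregation Strategies).** *In the setting of Theorem 2, every protocol with a bounded number of queries per round needs $\Omega(\mathsf C_r(\varepsilon))$ rounds. For fixed $\tau$, either recursion in (2) can implement FedRest in $O(\mathsf C_r(\varepsilon))$ rounds, provided the server may choose the weights and restart from stored models.*

Say that a rule *tolerates $f$ clients* if the following holds for some $M$: whenever $N-f$ columns of $G$ lie within distance $1$ of a common vector of norm at least $M$, we have $A(G)\ne0$. This only prevents $f$ clients from stopping training when the others agree on a large gradient. Rules satisfying the resilience criterion (3) below have this property.

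**Theorem 5 (Price of Robustness).** *Under (A1) and (A2), a rule that tolerates $f$ clients, where $1\le f<N$, has $r\ge f$.*

*Remark.* These results are compatible with exponential convergence to an error floor, which is the form of the bounds stated in [1]. They describe the cost of reaching the model that the rule itself selects.

## 5 Evaluation

We evaluate $r$ analytically for concrete rules. Throughout this section, $N\ge3$.

### 5.1 Existing weighting mechanisms

**Clipping.** Take $p_i\propto\min\{1,c/\|g_i\|\}$ with $c>0$. The aggregate is a positive multiple of the usual clipped mean.

**Geometric Median.** Take the least-norm $p\in\Delta$ for which $Gp$ minimizes $\sum_i\|g_i-\cdot\|$.

**Buffered Cosine Feedback.** Let the current buffer $S$ and the previous buffer $S'$ be independent, identically distributed $K$-subsets of the clients. Their law is arbitrary, except that the graph joining clients who can share a buffer must be connected. Let $\bar g_{S'}$ be the mean gradient over $S'$. For $i\in S$, put
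$$p_i^{S,S'}\propto q_i\exp\left(\frac{\beta\,\langle g_i,\bar g_{S'}\rangle}{\sqrt{(\|g_i\|^2+\nu^2)(\|\bar g_{S'}\|^2+\nu^2)}}\right),$$
normalized within $S$ and zero outside it. Here $q$ is a positive vector of base weights, $\nu>0$ and $\beta\neq0$. The rule is $p=\mathbb E\,p^{S,S'}$, so its rest points are those at which the expected update vanishes. For $\beta<0$ it is a smooth model of the feedback in [1].

**Theorem 6.** *Clipping and the geometric median satisfy (A1)–(A3) and have $r=N-1$. The same holds for buffered cosine feedback for almost every $q$.*

In particular, small buffers do not reduce the exponent. Even with $K=2$, it is set by the whole population.

### 5.2 An optimal robust rule

Let $1\le f<N/2$. Let $o_i$ be the radius of the smallest closed ball centered at $g_i$ that contains $N-f$ columns. Let $o_*$ be the $(f+1)$-th largest of these radii. *Top-$f$ damping* uses $p_i\propto c_i$, where
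$$c_i=1\ \text{ if } o_i\le o_*,\qquad c_i=o_*/o_i\ \text{ otherwise}.$$
It combines a nearest-neighbor score, as in Krum [17], with an order-statistic threshold, as in adaptive robust clipping [16].

**Theorem 7.** *Top-$f$ damping satisfies (A1)–(A3), tolerates $f$ clients, and has $r=f$. For every set $S$ of $N-f$ clients, with mean gradient $\bar g_S$,*
$$\|A(G)-\bar g_S\|\le\frac{3f}{N-f}\max_{i,j\in S}\|g_i-g_j\|. \tag{3}$$

No aggregator satisfies (3) with a coefficient below $f/(N-f)$ [15]. The table gives the resulting complexities in the setting of Theorem 2.

| Rule | $r$ | Queries |
|---|---|---|
| Fixed weights | $0$ | $\Theta(\log\frac1\varepsilon)$ |
| Top-1 damping | $1$ | $\Theta(\log^2\frac1\varepsilon)$ |
| Top-$f$ damping, $2\le f<N/2$ | $f$ | $\Theta(\varepsilon^{1-f})$ |
| Clipping, geometric median | $N-1$ | $\Theta(\varepsilon^{2-N})$ |
| Buffered cosine feedback, almost every $q$ | $N-1$ | $\Theta(\varepsilon^{2-N})$ |

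## 6 Conclusions

For regular similarity rules on strongly convex clients, one integer determines the worst-case cost of reaching a rest point. Exponential convergence requires that fixed weights already give a rest point. Robustness forces the weights to move, and beyond the first, each tolerated client raises the best exponent by one. Future work could treat coordinate-wise rules and determine how the constants depend on $N$ and $L/\mu$.

## Appendix A: Analysis details

**Justification of the assumptions.** (A1) admits every finite formula built from arithmetic, roots, exponentials, logarithms, sorting and minimization. (A2) allows singularities where gradients coincide or are otherwise affinely dependent. (A3) asks that the $N-1$ rest equations be independent at typical solutions. It excludes rules whose aggregate vanishes on an open set of profiles in $\mathbb R^{2N\times N}$.

We use the following published results.

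**Fact 1 [18–20].** Definable sets are closed under first-order operations. Each splits into finitely many definable analytic manifolds on which a given definable map is analytic. Its dimension is the largest dimension of a piece. Moreover:

- Closure preserves dimension, and definable maps do not increase it.
- A definable $C^1$ map of rank at most $k$ has an image of dimension at most $k$.
- If $\dim X<a+b$, almost every fiber of a definable map $X\to\mathbb R^a$ has dimension less than $b$.
- A compact definable set of dimension $k$ is homeomorphic to a finite $k$-dimensional simplicial complex.

**Fact 2 [21].** A bounded definable set of dimension $r$ is a finite union of pieces, each of which is, in suitable orthogonal coordinates, a Lipschitz graph over a subset of $\mathbb R^j$ with $j\le r$. Consequently, its intersection with any cube of side $\ell$ meets $O((1+\ell/b)^r)$ dyadic cubes of side $b$.

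A *Brouwer function* is a map $v:\{-n,\dots,n\}^r\to\{0,\pm e_1,\dots,\pm e_r\}$ with two properties. First, $k+v(k)$ always stays in the grid. Second, points at $\ell_\infty$-distance one never receive opposite nonzero values.

**Fact 3 [12, Theorem 2.2].** For fixed $r\ge2$, a randomized algorithm that finds a zero of every Brouwer function needs $\Omega(n^{r-1})$ expected queries in the worst case.

## Appendix B: Discussion

**Limitations.** We count queries and do not bound the server's computation. The constants and the thresholds $\kappa_0,R_0$ may grow quickly with $N$. The theorems do not cover coordinate-wise rules, weights based on loss values, or rules that are discontinuous on full profiles. In particular, FedQS itself uses thresholds and internal state, and Theorem 6 concerns only the smooth model of Section 5.1. Algorithms may take local steps, but the rest points studied here are defined by gradients and not by multi-step model differences.

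## Appendix C: Proof details

On any Euclidean space, let $\psi$ be a smooth map supported in the open unit ball, with $\psi(y)=y$ for $\|y\|\le1/2$. Put $\psi_\rho(y)=\rho\psi(y/\rho)$. Its $j$-th derivative is $O(\rho^{1-j})$ for $j=0,1,2$. A section is *smooth* if it extends smoothly to a neighborhood of $\Delta$ in $H$.

**Lemma 8 (Realization).** *Let $Q$ be a smooth section with $Q\succ\alpha^2I$, where $\alpha>0$. There are smooth, $\alpha/2$-strongly convex losses on $H\times T\cong\mathbb R^{2N-2}$, with bounded Hessians, such that for all $\lambda\in\Delta$,*
$$\nabla F_i(\lambda,0)=\Big(\alpha(\lambda-e_i),\ (Q(\lambda)-\alpha^2I)^{1/2}(e_i-\lambda)\Big). \tag{4}$$
*Any instance satisfying (4) is full, has $w(\lambda)=(\lambda,0)$, and has section $Q$.*

*Proof.* Extend the second component of (4) to a smooth, compactly supported map $\mathbf n_i:H\to T$. Set
$$F_i(x,y)=\frac\alpha2\|x-e_i\|^2+\frac{\alpha'}2\|y\|^2+\langle\mathbf n_i(x),\psi_{\rho_0}(y)\rangle .$$
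The $xx$, $xy$ and $yy$ Hessian blocks of the last term are bounded by $C\rho_0$, $C$ and $C/\rho_0$. Choose $C\rho_0\le\alpha/4$, and then $\alpha'\ge\alpha/2+C/\rho_0+4C^2/\alpha$. Young's inequality gives $\nabla^2F_i\succeq(\alpha/2)I$. Differentiating at $y=0$ gives (4).

The $\lambda$-weighted sum of (4) vanishes, so $w(\lambda)=(\lambda,0)$. For $\xi\in T$ we have $\sum_i\xi_i(e_i-\lambda)=\xi$. Therefore $\|G(w(\lambda))\xi\|^2=\langle\xi,Q(\lambda)\xi\rangle$. ∎

**Lemma 9 (Sufficient Sets).** *Under (A2), a compact definable $\Lambda\subseteq\Delta$ is sufficient if and only if every section has a zero in $\Lambda$. In particular, $\Delta$ is sufficient.*

*Proof.* The "if" direction follows from Section 2. Conversely, let $\Lambda$ be sufficient. By Lemma 8, every smooth section has a zero in $\Lambda$. Every section is a uniform limit of smooth ones, so continuity of $\Phi$ and compactness give it a zero in $\Lambda$. The last claim is Brouwer's theorem for $\lambda\mapsto p(\bar G(\lambda,Q(\lambda)))$. ∎

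### C.1 Proof of Theorem 1

Strong convexity gives $\|w(\lambda)\|\le R/\mu$ and
$$\mu\|w(\lambda)-w(\lambda')\|\le\|G(w(\lambda'))(\lambda-\lambda')\| .$$
Thus $w(\cdot)$ is Lipschitz. The starting point for a cube $C$ is within $O(\operatorname{side}(C))$ of $w(\lambda_C)$. Each solved cube therefore costs $O(1)$ queries.

**Correctness.** The unit cube is forced by Lemma 9, and revealing vertices preserves forcedness. Suppose that after a cut neither half is forced. Then each half has a labelling whose surrogate has no zero in its part of $\Lambda$. The two labellings agree on the cut, since every vertex there is revealed or is not live. Gluing them contradicts the forcedness of the box. Hence Mod③ can always continue.

The last cube is forced, so it is live, and so are its vertices. Once they are revealed, the surrogate has a zero $\hat\lambda$ in this cube. For each of its vertices $k$,
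$$\|w_{C(k)}-w(\hat\lambda)\|=O(h).$$
Thus $B(\hat\lambda)$ is within $O(h)$ of $G(w(\hat\lambda))|_T$. The profile
$$G'=\begin{pmatrix}B(\hat\lambda)E(\hat\lambda)\\ hE(\hat\lambda)\end{pmatrix}$$
has the Gram matrix of $\bar G(\hat\lambda,Q(\hat\lambda))$. Therefore $p(G')=\hat\lambda$ and $A(G')=0$. It is within $O(h)$ of $G(w(\hat\lambda))$, and hence of $G(w_{C(k)})$. The output is an $O(h)$-rest point.

**Cost.** Suppose the longest side of the current box is $\ell h$, with $\ell\ge2$. There are at least $\ell/4$ admissible cuts. Every cube solved because of a cut meets that cut. A cube of side $bh$ meets at most $b+1$ admissible cuts. By Fact 2, the average number of live cubes meeting a cut is
$$O\Big(J+\sum_{b=2^j\le\ell}(\ell/b)^r\cdot\frac b\ell\Big),$$
where the term $J$ accounts for the cubes with $b>\ell$. The chosen cut meets at most this many. The bound is $O(J)$ for $r=1$ and $O(J+\ell^{r-1})$ for $r\ge2$.

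The longest side shrinks by a factor of $2/3$ within every $N-1$ cuts. The total cost is therefore $O(J^2)$ for $r=1$ and $O(2^{J(r-1)})$ for $r\ge2$. The final reveals add $O(J)$. If $r=0$, then $\Lambda$ is finite and there are only $O(J)$ live cubes. ∎

### C.2 Proof of Theorem 2

It suffices to construct hard instances in one class $\mathcal F_d(\mu,L,R)$ with $d\le2N$ and parameters independent of $\varepsilon$. Replacing $F_i(w)$ by $F_i(cw)/c$ rescales $\mu$ and $L$ together and preserves the profiles. Extra coordinates can be given a common quadratic.

We use two lemmas, then treat the three cases. Take the exceptional set $Z_0$ of (A3) to be closed in $Z$. Then $Z_1=Z\setminus Z_0$ is a definable smooth manifold of dimension $D$. Write $\pi(\lambda,Q)=\lambda$.

**Lemma 10 (Movable Zeros).** *Let $r\ge1$. There is a smooth section $Q_0$ with finitely many zeros. At each zero $\lambda^*$, the point $(\lambda^*,Q_0(\lambda^*))$ lies in $Z_1$, and there is a linear map $S:\mathbb R^r\to\operatorname{Sym}(T)$ such that*
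$$\Psi(\lambda,a)=\Phi(\lambda,Q_0(\lambda)+S(a))$$
*has the following properties. The derivative $\partial_\lambda\Psi(\lambda^*,0)$ is invertible, and the local solution $a\mapsto\lambda(a)$ of $\Psi=0$ is an immersion.*

*Proof.* Let $\Lambda'$ be the closure of the image of the points of $Z_1$ at which $\pi|_{Z_1}$ has rank less than $r$. By Fact 1, $\dim\Lambda'<r$. By Lemma 9, some section has no zero in $\Lambda'$. This property is open in the uniform norm, so some smooth section $Q_1$ has it too.

Consider $\Sigma(\lambda,Q)=Q-Q_1(\lambda)$ on $Z$. The set $\Sigma(Z_0)$ is null in $\operatorname{Sym}(T)$ because $\dim Z_0<D$. The critical values of $\Sigma|_{Z_1}$ are null by Sard's theorem. Choose a small $S_0$ outside both sets, and put $Q_0=Q_1+S_0$.

The zeros of $Q_0$ avoid $\Lambda'$. They correspond to points of $Z_1$ at which $\Sigma$ is a local diffeomorphism. If the derivative of $\Phi(\lambda,Q_0(\lambda))$ at a zero annihilates $\xi$, then $(\xi,\partial Q_0[\xi])$ is tangent to $Z_1$ and is annihilated by the derivative of $\Sigma$. Hence $\xi=0$. The zeros are thus isolated, and finite in number by compactness.

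At each zero, $\pi\circ\Sigma^{-1}$ has rank at least $r$. Let $S$ parametrize an $r$-dimensional subspace on which its derivative is injective. ∎

**Local coordinates.** Around each zero, choose a chart $(u,z)\in\mathbb R^r\times\mathbb R^{N-1-r}$ of $H$ in which $\lambda(a)$ has coordinates $(a,0)$. Call $[-5s,5s]^{N-1}$ in this chart a *window*. Fix $\alpha\in(0,1]$ with $Q_0\succ2\alpha^2I$. For small $s>0$, the windows are disjoint, and the following hold for $\lambda$ in a window and $\|a\|_\infty\le2s$:

- $Q_0(\lambda)+S(a)\succ\alpha^2I$.
- The rule is smooth near $\bar G(\lambda,Q_0(\lambda)+S(a))$.
- For a constant $c_0>0$,
$$\|\Psi(\lambda,a)\|\ge c_0\|(u-a,z)\|. \tag{5}$$

For (5), integrate the derivative of $\Psi(\cdot,a)$ along the segment from $(a,0)$ to $(u,z)$. This derivative is close to a fixed invertible matrix.

**Encoding a Brouwer function.** Let $v$ be a Brouwer function on $\{-n,\dots,n\}^r$. Extend it to $\mathbb Z^r$ by clamping each coordinate to $[-n,n]$. Let $\theta\ge0$ be smooth and compactly supported in $(-1,1)$, with $\sum_{j\in\mathbb Z}\theta(t-j)=1$. Define
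$$V(\xi)=\sum_{k\in\mathbb Z^r}v(k)\prod_{j=1}^r\theta(\xi_j-k_j).$$
Its derivatives of order at most two are bounded independently of $n$ and $v$. Call $k$ *active* at $\xi$ if $\|k-\xi\|_\infty<1$. The definition of a Brouwer function gives two properties.

- If $v$ is nonzero at all active points, there is no cancellation, so $\|V(\xi)\|_1=1$.
- $V_j(\xi)\le0$ when $\xi_j\ge n$, and $V_j(\xi)\ge0$ when $\xi_j\le-n$.

Let $\omega:\mathbb R\to[-3s/2,3s/2]$ be smooth and odd, with $\omega(t)=t$ on $[0,s]$ and $\omega(t)\le t$ for $t\ge s$. We apply it coordinate-wise. Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to one on $[-3s,3s]^{N-1}$ and supported in $(-4s,4s)^{N-1}$.

Put $h=s/n$. For an amplitude $0<\rho\le h$ and a constant $\gamma\in(0,1/2]$ to be chosen, define
$$a_*=\chi\,\omega(u),\qquad \delta_v=\gamma\rho\,\chi\,V(u/h),\qquad a_v=a_*+\delta_v .$$
Then $\|a_v\|_\infty\le2s$. Set $Q_*=Q_0+S(a_*)$ and $Q_v=Q_0+S(a_v)$ in every window. Outside the windows, both equal $Q_0$.

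**Lemma 11 (Decoding).** *There is $c_1>0$, independent of $n,\rho,v$, with the following property. Suppose $G$ has the Gram matrix of $\bar G(\lambda,Q_v(\lambda))$, $\|G'-G\|\le c_1\rho$, and $p(G')=\lambda$. Then $\lambda$ lies in $[-3s,3s]^{N-1}$ in some window, and $v$ vanishes at a point that is active at $u/h$.*

*Proof.* The columns of $G$ and $G'$ span at most $2N$ dimensions. After an isometry, we may assume that both lie in $\mathbb R^{2N\times N}$ and that $G=\bar G(\lambda,Q_v(\lambda))$. Then
$$\Phi(\lambda,Q_v(\lambda))=p(G)-p(G').$$
Outside the interiors of the windows, the left side equals $\Phi(\lambda,Q_0(\lambda))$ and is bounded away from zero. The profiles $\bar G(\lambda,Q_0(\lambda))$ form a compact set of full profiles. For small $c_1$, uniform continuity near this set excludes such $\lambda$.

So $\lambda$ lies in a window, where the rule is uniformly Lipschitz near $G$. By (5),
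$$\|(u-a_v,z)\|_1\le Cc_1\rho .$$
Choose $c_1$ with $Cc_1<\gamma$. Then $(u,z)\in[-3s,3s]^{N-1}$, so $\chi=1$ and
$$u-a_v=(u-\omega(u))+(-\gamma\rho V(u/h)).$$
In each coordinate, either the first summand vanishes or the two summands have the same weak sign. Thus $\gamma\rho\|V(u/h)\|_1\le\|u-a_v\|_1<\gamma\rho$. Some active value of $v$ must be zero. ∎

**The losses.** Apply Lemma 8 to $Q_*$ to obtain losses $F_i^*$, which do not depend on $n,\rho,v$. For $x$ in a window, define
$$\mathbf m_i(x,\delta)=\Big[(Q_*(x)+S(\delta)-\alpha^2I)^{1/2}-(Q_*(x)-\alpha^2I)^{1/2}\Big](e_i-x).$$
This map is smooth and vanishes at $\delta=0$. Let $\delta$ be a smooth function of $x$, and possibly of further variables other than $y$. Suppose that it vanishes off the support of $\chi$, that $\|\delta\|_\infty\le\gamma\rho$, and that its $j$-th derivative is $O(\gamma\rho^{1-j})$ for $j\le2$. By the chain rule, $\mathbf m_i(x,\delta)$, extended by zero, obeys the same derivative bounds. Consequently,
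$$\big\|\nabla^2\langle\mathbf m_i(x,\delta),\psi_\rho(y)\rangle\big\|=O(\gamma). \tag{6}$$
Fix $\gamma$ so that (6) is at most $\alpha/8$ for both choices of $\delta$ below.

**The case $r\ge2$.** Take $\rho=h$ and
$$F_i^v(x,y)=F_i^*(x,y)+\langle\mathbf m_i(x,\delta_v(x)),\psi_\rho(y)\rangle .$$
By (6), these instances lie in a fixed class. They satisfy (4) for $Q_v$. Each query can be answered from at most $2^r$ values of $v$.

Let $(x,y)$ be an $\varepsilon$-rest point with witness $G'$, and let $\lambda=p(G')$. By (1), $(x,y)$ is within $O(\varepsilon)$ of $(\lambda,0)$. Hence $G'$ is within $O(\varepsilon)$ of $G(\lambda,0)$.

Take $n=\lfloor c_2/\varepsilon\rfloor$ for a small constant $c_2$. Then Lemma 11 applies, and $\|u(x)-u(\lambda)\|_\infty\le h$. A zero of $v$ can therefore be found among $O(1)$ clamped grid points determined by $x$. Since zeros can be verified, we may repeat the algorithm until it succeeds. Fact 3 now gives $\Omega(n^{r-1})=\Omega(\varepsilon^{1-r})$ queries.

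**Locks.** The remaining cases use a one-dimensional construction. Fix $c\in(0,1/3]$ with $c\max|\psi''|\le1/2$. Given a scale $b\le1$ and a key $\sigma\in\{\pm1\}^k$, define
$$b_l=(c/2)^lb,\qquad t_0=0,\qquad t_l=t_{l-1}+c\sigma_lb_{l-1},\qquad I_l=[t_l-b_l,\,t_l+b_l],$$
$$Y_\sigma(\zeta)=-c\sum_{l=1}^k\sigma_lb_{l-1}\,\psi_{b_{l-1}}(\zeta-t_{l-1}).$$
The two candidates for $I_l$ are disjoint and lie in the middle half of $I_{l-1}$, where the $l$-th summand is linear. Thus the second derivatives of different summands are never nonzero at the same point, and
$$|Y_\sigma|=O(b^2),\qquad |Y_\sigma'|=O(b),\qquad |Y_\sigma''|\le1/2 .$$
On $I_k$ we have $Y_\sigma'=-t_k$. Therefore $t_k$ minimizes $\zeta^2/2+Y_\sigma(\zeta)$.

To evaluate $Y_\sigma$ and $Y_\sigma'$ at $\zeta$, read the key in order and stop as soon as $\zeta\notin I_l$. For a uniformly random key, each previously unread bit causes a stop with conditional probability at least $1/2$. Hence *an evaluation reads at most two new bits in expectation, and an evaluation in $I_k$ leaves no bit unread*.

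**The case $r=0$.** Give every client the loss $\zeta^2/2+Y_\sigma(\zeta)$, with $b=1$ and a random key. Let $k$ be maximal with $b_k\ge4\varepsilon$. By (1), every $\varepsilon$-rest point lies in $I_k$. Count the output of a $q$-query algorithm as one more evaluation. Success with probability $2/3$ then requires $2k/3\le2(q+1)$. Thus $q=\Omega(\log\frac1\varepsilon)$.

**The case $r=1$.** We hide each value of $v$ behind its own lock. Take
$$n=\lfloor\varepsilon^{-1/4}\rfloor,\qquad b=\varepsilon^{3/4},\qquad v(j)=\operatorname{sign}(j^*-j)\quad(|j|\le n),$$
where $j^*$ is uniform on the grid. Let $k$ be maximal with $b_k\ge C_2\varepsilon$, for a large constant $C_2$, and put $\rho=b_k$. Then $k=\Theta(\log\frac1\varepsilon)$, and $\rho\le h$ for small $\varepsilon$.

Give each integer $j$ an independent uniform key, with lock $Y_j$ and minimizer $t^j$. Add two coordinates $\zeta=(\zeta_0,\zeta_1)$, and write $\zeta_{[j]}=\zeta_{j\bmod2}$. Choose smooth cutoffs with values in $[0,1]$ as follows:

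- $\tilde\theta$ equals one on the support of $\theta$ and is supported in $(-1,1)$.
- $\tilde\chi$ equals one on the support of $\chi$ and is supported inside the window.

Note that $\tilde\theta(0)=1$. In every window, define
$$\delta(x,\zeta)=\gamma\rho\,\chi\sum_jv(j)\,\theta(u/h-j)\,\tilde\theta\big((\zeta_{[j]}-t^j)/\rho\big),$$
$$W(x,\zeta)=\tilde\chi\sum_j\tilde\theta(u/h-j)\,Y_j(\zeta_{[j]}),$$
and extend both by zero. The losses are
$$F_i(x,y,\zeta)=F_i^*(x,y)+\langle\mathbf m_i(x,\delta(x,\zeta)),\psi_\rho(y)\rangle+\tfrac12\|\zeta\|^2+W(x,\zeta).$$
At any $x$, at most one index of each parity contributes to $W$. So its $\zeta\zeta$ Hessian block has norm at most $1/2$. Its other blocks are $O(b/h)=o(1)$. Together with (6), this places all the instances in a fixed class.

Let $w=(x,y,\zeta)$ be an $\varepsilon$-rest point with witness $G'$, and let $\lambda=p(G')$. Let $\hat\zeta$ minimize $\frac12\|\cdot\|^2+W(\lambda,\cdot)$, and put $\hat w=(\lambda,0,\hat\zeta)$. If $\chi\,\theta(u/h-j)\ne0$ at $\lambda$, then $Y_j$ has coefficient one in $W(\lambda,\cdot)$, so $\hat\zeta_{[j]}=t^j$. It follows that $\delta(\lambda,\hat\zeta)=\delta_v(\lambda)$.

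The gradients at $\hat w$ are therefore those of (4) for $Q_v$, plus a common term
$$\nabla_xW=O(b^2/h)=O(\varepsilon^{5/4}).$$
In particular, $\|\nabla F_\lambda(\hat w)\|\le\varepsilon$ for small $\varepsilon$. By (1) and strong convexity, $\|w-\hat w\|=O(\varepsilon)$, with a constant independent of $C_2$. For large $C_2$, Lemma 11 applies. Hence $w$ determines a list of $O(1)$ candidates that contains $j^*$.

Now simulate a $q$-query algorithm, treating the keys as internal randomness. Each query evaluates at most two locks, so at most $4q$ key bits are read in expectation. The value $v(j)$ is needed only when $|\zeta_{[j]}-t^j|<\rho$, and then all $k$ bits of key $j$ have been read. By Markov's inequality, with probability at least $5/6$ the simulation needs at most $24q/k$ values of $v$.

With probability at least $1/2$, that many three-valued answers therefore locate $j^*$ within a list of bounded size. Fixing the internal randomness and counting the leaves of the decision tree gives $3^{24q/k}=\Omega(n)$. Thus $q=\Omega(k\log n)=\Omega(\log^2\frac1\varepsilon)$. ∎

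### C.3 Proofs of Corollaries 3 and 4

*Proof of Corollary 3.* By Theorems 1 and 2, $O(\log\frac1\varepsilon)$ queries suffice exactly when $r=0$. If the stated $\lambda$ exists, then $\{\lambda\}$ is sufficient.

Conversely, let $\Lambda$ be finite and sufficient. Suppose that each $\lambda\in\Lambda$ had some $Q_\lambda\in\mathcal P$ with $\Phi(\lambda,Q_\lambda)\ne0$. Since $\mathcal P$ is convex, a section would interpolate these values, contradicting Lemma 9. So $\Phi(\lambda,\cdot)\equiv0$ for some $\lambda$, which is the stated condition. ∎

*Proof of Corollary 4.* The lower bound is Theorem 2. For the upper bound, each solve in Mod① must reduce the distance to $w(\lambda)$ by a constant factor, with fixed weights $\lambda$. After a restart, hold the model fixed until all uploads refer to it, which takes $O(\tau+1)$ rounds. The same procedure records $G(w_C)$, since a one-step local model determines its gradient.

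Let $M_t$ be the largest distance to $w(\lambda)$ among the last $2\tau+1$ iterates. For $\eta\le1/L$, each map $w\mapsto w-\eta\nabla F_i(w)$ is a $(1-\eta\mu)$-contraction. So model aggregation gives
$$\|w^{t+1}-w(\lambda)\|\le(1-\eta\mu)M_t .$$
Under gradient aggregation, each of the last $\tau$ steps has length at most $\eta LM_t$. Comparing with an exact gradient step gives
$$\|w^{t+1}-w(\lambda)\|\le(1-\eta\mu+\eta^2L^2\tau)M_t .$$
With $\eta=\mu/(2L^2(\tau+1))$, both recursions shrink $M_t$ by the factor $1-\eta\mu/2$ every $2\tau+1$ rounds. Each solve thus takes a bounded number of rounds. ∎

### C.4 Proof of Theorem 5

Let $\Lambda\subseteq\Delta$ be compact and definable, with $\dim\Lambda\le f-1$. We construct a section with no zero in $\Lambda$.

Triangulate $\Lambda$ so finely that every vertex star has diameter at most $1/(2N)$. Let $\varphi_\kappa$ be the barycentric coordinate of the vertex $\kappa\in\Lambda$. At each point of $\Lambda$, these functions sum to one and at most $f$ of them are nonzero. Choose a client $i(\kappa)$ with $\kappa_{i(\kappa)}\ge1/N$. Then $\varphi_\kappa(\lambda)>0$ implies $\lambda_{i(\kappa)}\ge1/(2N)$.

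With $M$ from the definition of tolerance, put
$$t_i(\lambda)=2NfM\sum_{\kappa:\,i(\kappa)=i}\varphi_\kappa(\lambda).$$
By Tietze's theorem, extend each $t_i$ to a continuous nonnegative function on $\Delta$. Define
$$b_i=(1+t_i(\lambda))e_i,\qquad \bar b=\sum_i\lambda_ib_i,\qquad g_i=b_i-\bar b .$$
This profile $G$ is full, depends continuously on $\lambda$, and satisfies $G\lambda=0$. It therefore defines a section.

Let $\lambda\in\Lambda$. At least $N-f$ clients have $t_i(\lambda)=0$, and their columns lie at distance one from $-\bar b$. Some $\varphi_\kappa(\lambda)$ is at least $1/f$, so
$$\|\bar b\|\ge\lambda_{i(\kappa)}\,t_{i(\kappa)}(\lambda)\ge M .$$
Tolerance gives $Gp(G)\ne0$, and hence $p(G)\ne\lambda$. By Lemma 9, $\Lambda$ is not sufficient. ∎

### C.5 Proofs of Theorems 6 and 7

**Lemma 12 (Computing $r$).** *Assume (A1) and (A2).*

1. *If $\Phi(\cdot,Q)$ has exactly one zero $P(Q)$ for every $Q$, then $r=\dim P(\mathcal P)$.*
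2. *A distance-based rule satisfies (A3), and $r$ is the dimension of the set of its weights on full profiles.*
3. *If (A3) holds and $\partial_Q\Phi$ is onto at every point of $Z_1$, then $r=N-1$.*

*Proof.* (1) All zeros of all sections lie in $P(\mathcal P)$. The constant section $Q$ has only the zero $P(Q)$. Now apply Lemma 9.

(2) Subtracting the mean column shows that, on full profiles, $p(G)=P(Q)$ depends only on the form $Q$ of $G$ on $T$. So $\Phi(\lambda,Q)=P(Q)-\lambda$ and $\partial_\lambda\Phi=-I$. By Fact 1, $P$ is smooth outside a definable set of dimension less than $D$. This gives (A3), and (1) gives $r$.

(3) Here $\pi|_{Z_1}$ is a submersion, hence an open map. If $\dim\Lambda<N-1$, then $Z_1\cap\pi^{-1}(\Lambda)$ has empty interior in $Z_1$. So $Z\cap\pi^{-1}(\Lambda)$ has dimension less than $D$, and its projection misses some $Q\in\mathcal P$. The constant section $Q$ has no zero in $\Lambda$. ∎

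*Proof of Theorem 6.* All three rules are definable. Clipping and cosine feedback are continuous. On full profiles the geometric median is unique, because the columns are not collinear. It is therefore continuous there, as are its barycentric coordinates.

**Geometric median.** This rule is distance-based. Let $\hat g_1,\dots,\hat g_N$ be the unit vectors of a regular simplex centered at zero. For $\lambda$ in the relative interior of $\Delta$ and $t>0$, consider
$$g_i=t\,\hat g_i/\lambda_i . \tag{7}$$
This profile is full and satisfies $G\lambda=0$. Its geometric median is zero because $\sum_i\hat g_i=0$. Thus $p(G)=\lambda$, and Lemma 12(2) gives $r=N-1$.

**Clipping.** Fix $Q$. Write the columns of $\bar G(\lambda,Q)$ as $g_i=b_i-m$, where
$$b_i=Q^{1/2}(e_i-\mathbf 1/N),\qquad m=Q^{1/2}(\lambda-\mathbf 1/N).$$
Let $\mathcal H(m)$ be the sum of the Huber losses, with threshold $c$, of the distances $\|b_i-m\|$. Then $Q^{1/2}\Phi=A(\bar G)$ is a positive multiple of $-\nabla\mathcal H(m)$. The function $\mathcal H$ is coercive. It is strictly convex because every line misses some $b_i$. So $\Phi(\cdot,Q)$ has exactly one zero.

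If no $\|g_i\|$ equals $c$ at this zero, the rule is smooth there. The Hessian of $\mathcal H$ is then a sum of identity matrices and matrices $(c/\|g_i\|)(I-g_ig_i^\top/\|g_i\|^2)$. It is positive definite because the $g_i$ are not all parallel. Hence $\partial_\lambda\Phi$ is invertible.

The remaining $Q$ form a definable set with empty interior. Indeed, moving each point at distance exactly $c$ slightly outward from $m$ leaves the minimizer unchanged. This proves (A3). The profiles (7) with $t\ge c$ have clipping weights $\lambda$, so Lemma 12(1) gives $r=N-1$.

**Cosine feedback.** Write $q_i\propto e^{\vartheta_i}$ with $\vartheta\in T$. For fixed $(\lambda,Q)$, the vector $p$ is the gradient of
$$\vartheta\mapsto\mathbb E\log\sum_{i\in S}\exp(\vartheta_i+\beta s_i^{S'}),$$
where $s_i^{S'}$ is the regularized cosine. Its Hessian $\bar C$ is the expected covariance matrix of the within-buffer weights. By connectivity, $\bar C$ is positive definite on $T$. The function differs by a bounded amount from $\mathbb E\max_{i\in S}\vartheta_i$, which is the support function of a polytope independent of $(\lambda,Q)$. By Legendre duality [22, Theorem 26.5], $\vartheta\mapsto p$ is a diffeomorphism from $T$ onto the relative interior $U$ of this polytope.

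Each $(\lambda,Q)\in U\times\mathcal P$ is therefore a zero for exactly one parameter $\vartheta(\lambda,Q)$, and there are no other zeros. This parameter is definable and analytic. Since $\nu>0$, the formulas extend analytically to a neighborhood of $Q=0$. There,
$$s_i^{S'}=\nu^{-2}\big\langle e_i-\lambda,\ Q(\mathbf 1_{S'}/K-\lambda)\big\rangle+O(\|Q\|^2).$$
Let $\bar u=\mathbb E\,\mathbf 1_{S'}/K$. Covariance matrices annihilate constant vectors, and $S$ and $S'$ are independent. So at $Q=0$, with $\vartheta$ held fixed,
$$\partial_Q\Phi[\dot Q]=\beta\nu^{-2}\,\bar C\,\dot Q(\bar u-\lambda).$$
This is onto $T$ whenever $\lambda\ne\bar u$.

Thus $\det(\partial_Q\Phi\,\partial_Q\Phi^\top)$, evaluated at $\vartheta(\lambda,Q)$, is a nonzero definable analytic function on the connected set $U\times\mathcal P$. Its zero set has dimension less than $D+N-1$. By Fact 1, for almost every $\vartheta$ this set meets the corresponding $Z$ in dimension less than $D$. For these $\vartheta$, (A3) holds and Lemma 12(3) applies. ∎

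*Proof of Theorem 7.* The rule is definable and distance-based. On full profiles all $o_i$ are positive, so it is continuous there. At least $N-f$ of its weights are equal. Its image therefore lies in finitely many affine spaces of dimension $f$. Lemma 12(2) gives (A3) and $r\le f$.

Fix $S$ with $|S|=N-f$, and let $d_S$ be the diameter of its gradients. Every $i\in S$ has $o_i\le d_S$, so $o_*\le d_S$. For any $i$, the ball defining $o_i$ contains $N-f>f$ columns, and hence one from $S$. Therefore
$$c_i\|g_i-\bar g_S\|\le c_i(o_i+d_S)\le2d_S .$$
Now write
$$\sum_ic_i(g_i-\bar g_S)=\sum_{i\notin S}c_i(g_i-\bar g_S)-\sum_{i\in S}(1-c_i)(g_i-\bar g_S).$$
The first sum on the right has norm at most $2fd_S$. The second has at most $f$ nonzero terms, so its norm is at most $fd_S$. Dividing by $\sum_ic_i\ge N-f$ proves (3).

Suppose $N-f$ columns lie within distance one of a vector of norm at least $8$. Their diameter is at most $2$ and their mean has norm at least $7$. By (3), $\|A(G)\|\ge1$. So the rule tolerates $f$ clients, and Theorem 5 gives $r\ge f$. ∎
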